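# EXACT NORMALIZATION LOSS FROM A SINGLE UNIFORM RANK

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the marginal sensitivity model, normalizing inverse weights within groups of histories can lower a robust policy certificate. Anonymous (2026, Theorem 1) shows that the decrease is an excess weighted pinball risk, which vanishes exactly when grouped histories share a treated-reward quantile. The theorem also asserts that all optima are attained and that the full-history bound is causally sharp. We give a simpler proof of the complete statement. After one change of measure, we represent the reward as a nondecreasing function of a uniform rank and cut the rank at a fixed level. Splitting one integral at that level gives the minimal risk and all of its minimizers. A conditional expectation of the cut gives an optimal weight, and shifting the rank among controls gives a worst-case causal law. The proof needs no tie-breaking formula, subgradient calculation, quantile moment bound, or disintegration of the history.

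## 1 Introduction

When actions may depend on unrecorded variables, logged data generally only bound the value of a new policy. In the marginal sensitivity model (Tan, 2006), the lower bound minimizes an inverse-weighted reward subject to a box constraint and one normalization equation per history $H$. Imposing the equations only given a summary $Z=\phi(H)$ relaxes this program. The main theorem of Anonymous (2026) determines the cost of that relaxation for general summaries and integrable rewards.

Weak duality for this program takes one line. The work lies in producing optimizers and describing the case of equality. The existing proof cuts the reward axis at a pooled conditional quantile. That cut varies with the group and may land on an atom. The proof therefore bounds its moments, divides the atom measurably, and checks that the resulting weight is normalized. A separate subgradient argument identifies the optimal thresholds.

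We cut the rank axis instead. A uniform rank has no atoms and has the same law in every group, so the cut is a constant and normalization is automatic. This choice simplifies three parts of the proof:

- **Optimal thresholds.** One identity gives the minimal pinball risk, its finiteness, and the complete set of minimizers.
- **Optimal weights.** The tower property gives feasibility and optimality, with the same argument for discrete, continuous and mixed rewards.
- **Causal attainment.** The rank serves as the confounder, and the observed law is reproduced by construction.

Our subject is the population theorem. The finite-sample guarantee in Anonymous (2026, Theorem 2) is a separate result.

## 2 Related Work

Sharp full-history bounds are due to Dorn & Guo (2023), who use the generalized Neyman–Pearson lemma. Dorn et al. (2025) reduce them to conditional value at risk (Rockafellar & Uryasev, 2000). Tan (2024) expresses sharp and finitely constrained bounds through weighted quantile regression (Koenker & Bassett, 1978). Our change of measure is Tan's odds weighting, and our affine change of weights parallels that of Dorn et al. Anonymous (2026) treats arbitrary standard-Borel summaries and gives the only earlier proof of the full theorem known to us. Recent extensions also cut the reward axis (Park et al., 2026), sometimes treating atomless and finitely supported outcomes separately (Olivas-Martinez & Tchetgen Tchetgen, 2026).

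Uniform ranks are a classical device for handling discontinuous laws (Rüschendorf, 2009). Quantile functions underlie treatments of expected shortfall and its dual (Acerbi & Tasche, 2002; Herdegen & Munari, 2023), and Carlier et al. (2016) connect quantile regression to optimization over ranks. Lemma 1 below is a conditional form of the known expected-shortfall duality, which we prove directly. The closest use of ranks in sensitivity analysis is Frauen et al. (2023), who motivate their sharp bounds by giving a uniform confounder a two-step density and applying an inverse distribution function. Our causal construction uses their idea. Our contribution is to derive every assertion of the coarsening theorem from this one representation.

## 3 Model and Normalization Interfaces

We use the setting of Anonymous (2026). An observation consists of a history $H$, an action $A\in\{0,1\}$, and a reward $R$ with $\mathbb E|R|<\infty$. The propensity $e(h)=P(A=1\mid H=h)$ lies in $[\eta,1-\eta]$ for some $\eta>0$. An interface is a measurable summary $Z=\phi(H)$. The spaces of $H$ and $Z$ may be arbitrary measurable spaces, which includes the standard-Borel case.

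Let $F_h$ and $F_h^0$ be the laws of $R$ given $H=h$ in the treated and control arms, identified with their distribution functions. Write $\mathbb E_H$ for an average over the observed law of $H$, and $\mu=\mathbb E_H\int r\,F_H(dr)$. For a sensitivity radius $1\le\lambda<\infty$, set

$$
\tau=\frac1{1+\lambda},\qquad \delta=\lambda-\lambda^{-1},\qquad c(h)=\delta\{1-e(h)\},\qquad p=P(A=0).
$$

A causal law adds a latent state $U$ and potential rewards $R(0),R(1)$. It is *compatible* if it reproduces the observed law with $R=R(A)$, satisfies $A\perp\{R(0),R(1)\}\mid(H,U)$, and has a complete propensity $q=P(A=1\mid H,U)\in(0,1)$ with

$$
\lambda^{-1}\le\frac{q/(1-q)}{e(H)/\{1-e(H)\}}\le\lambda\quad\text{a.s.}\tag{1}
$$

Condition (1) says that $1/q$ lies between $\ell=1+(1-e)/(\lambda e)$ and $u=1+\lambda(1-e)/e$. For $X\in\{H,Z\}$, the lower endpoint is the following infimum over measurable weights $w=w(H,R)$:

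$$
V_X=\inf\big\{\mathbb E(ARw):\ \ell(H)\le w\le u(H),\ \ \mathbb E(Aw\mid X)=1\big\}.\tag{2}
$$

An *$X$-threshold* is a real measurable function $a$ of $X$. Its weighted pinball risk, which may be infinite, is

$$
\mathcal R_\lambda(a)=\mathbb E_H\Big[c(H)\int\rho_\tau\{r-a(X)\}\,F_H(dr)\Big],\qquad \rho_\tau(y)=\max\{\tau y,(\tau-1)y\}.
$$

## 4 Exact Normalization Loss

### 4.1 Exact loss and rank duality

Let $Q_\tau(h)=\{t:F_h(t-)\le\tau\le F_h(t)\}$ be the set of treated $\tau$-quantiles at history $h$.

**Theorem 1** (Exact loss; Anonymous, 2026)**.** *In the setting of Section 3, the following hold.*

*(a) For $\lambda>1$ and $X\in\{H,Z\}$, the infimum (2) is attained, and $\mathcal R_\lambda$ has an integrable minimizer among $X$-thresholds. Moreover,*

$$
L_\phi:=V_H-V_Z=\min_{Z\text{-thresholds }a}\mathcal R_\lambda(a)-\min_{H\text{-thresholds }b}\mathcal R_\lambda(b).\tag{3}
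$$

*(b) For $\lambda>1$, $L_\phi=0$ if and only if some measurable $a$ satisfies $a(Z)\in Q_\tau(H)$ a.s.*

*(c) For $\lambda=1$, the box contains a single weight and $V_H=V_Z$ for every $\phi$.*

*(d) For $\lambda\ge1$, $V_H$ is the attained minimum of $\mathbb E R(1)$ over compatible causal laws.*

The proof rests on one step function on $(0,1)$:

$$
\gamma(v)=\tau-\mathbf 1(v\le\tau),\qquad \int_0^1\gamma(v)\,dv=0.
$$

Its two values are the two slopes of $\rho_\tau$. For a distribution function $G$, write $G^{-1}(v)=\inf\{t:G(t)\ge v\}$.

**Lemma 1** (Rank duality)**.** *On any probability space, let $R$ be an integrable random variable with conditional distribution function $G_x$ given $X=x$. Put $m_X=\mathbb E\int_0^1\gamma(v)G_X^{-1}(v)\,dv$.*

*(i) Every measurable $a$ satisfies $\mathbb E\rho_\tau\{R-a(X)\}\ge m_X$, with equality if and only if $G_X(a(X)-)\le\tau\le G_X(a(X))$ a.s. The threshold $a^*(X)=G_X^{-1}(\tau)$ is integrable and gives equality.*

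*(ii) Every random variable $g\in[\tau-1,\tau]$ with $\mathbb E(g\mid X)=0$ satisfies $\mathbb E(gR)\le m_X$. Equality holds for some such $g$ that is a measurable function of $(X,R)$.*

**Rank interpretation.** Let $P_0$ draw $H$ from the control arm and then draw $R$ from $F_H$. Under $P_0$, the substitution $w=(1-cg)/e$ turns (2) into the maximization in (ii), and $\mathcal R_\lambda$ is $\delta p$ times the risk in (i). Both problems are therefore solved by the same number $m_X$. Appendix A proves the lemma and the theorem.

Atoms need no separate treatment. For example, take $\lambda=2$ and a Bernoulli reward with success probability $0.8$. Success occupies the ranks $(0.2,1)$, and one sixth of this interval lies below $\tau=1/3$. Averaging $\gamma$ given the reward yields $g=1/6$ at success and $g=-2/3$ at failure, which has mean zero. The proof never has to compute such fractions.

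### 4.2 Comparison with the existing proof

Table 1 lists the steps that change. The weak-duality inequality and the lower bound in part (d) are standard, and we retain them. Our only measure-theoretic tools are conditional expectation and the existence of conditional distributions for a real random variable. In particular, the law of $H$ given $Z$ is never needed, which is why no standard-Borel assumption appears.

Table 1: What does the rank representation replace? Equation numbers in the middle column refer to Anonymous (2026, Appendix B.1.2).

| Task | Existing proof | This proof |
|---|---|---|
| Pool histories | Disintegrate $H$ given $Z$ and form a weighted mixture kernel, Eq. 14 | Condition $R$ on $Z$ under $P_0$ |
| Identify risk minimizers | Subgradient of the conditional risk | Read them from identity (4) |
| Prove thresholds integrable | Quantile moment bound, Eq. 15, and a growth bound on the risk | Growth bound alone |
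| Attain the primal | Define a fraction of the threshold atom, then check measurability, range and normalization, Eq. 17 | One conditional expectation |
| Attain the causal bound | Tilt $F_h$ by the optimal weight, then recover both observed arms | Shift the rank among controls, leaving both arms unchanged |

## 5 Conclusion

The exact loss from coarsened normalization follows from cutting a uniform rank at $1/(1+\lambda)$. The reward at the cut is an optimal threshold. The conditional average of the cut gives an optimal weight, and the side of the cut determines the worst-case treatment odds.

## A Proofs

### A.1 Rank duality

*Proof of Lemma 1.* By right continuity, $G_x^{-1}(v)\le t$ if and only if $v\le G_x(t)$. Hence $G_x^{-1}(v)$ is jointly measurable. Also, if $\xi$ is uniform on $(0,1)$ and independent of $X$, and $Y=G_X^{-1}(\xi)$, then $(X,Y)$ has the law of $(X,R)$. In particular, $m_X=\mathbb E\{\gamma(\xi)Y\}$ is finite.

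(i) With $y_+=\max(y,0)$, use $\rho_\tau(y)=(\tau-1)y+y_+$ for ranks $v\le\tau$, and $\rho_\tau(y)=\tau y+(-y)_+$ for ranks $v>\tau$. For almost every $x$, the function $G_x^{-1}$ is integrable, and every real $t$ satisfies

$$
\int_0^1\rho_\tau(G_x^{-1}-t)\,dv=\int_0^1\gamma\,G_x^{-1}\,dv+\int_0^\tau(G_x^{-1}-t)_+\,dv+\int_\tau^1(t-G_x^{-1})_+\,dv.\tag{4}
$$

The first term on the right is free of $t$ because $\int\gamma=0$. The other two are nonnegative, and by monotonicity both vanish at $t=G_x^{-1}(\tau)$. In general, $\{G_x^{-1}\le t\}$ and $\{G_x^{-1}<t\}$ are initial segments of $(0,1)$ with lengths $G_x(t)$ and $G_x(t-)$. So the second term vanishes exactly when $\tau\le G_x(t)$, and the third exactly when $G_x(t-)\le\tau$.

Setting $t=a(x)$ and averaging over $X$ proves the inequality and its equality case. Since $a^*$ has finite risk and $\rho_\tau(y)\ge\min(\tau,1-\tau)|y|$, the variable $R-a^*(X)$ is integrable, and so is $a^*(X)$.

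(ii) Because $\mathbb E(g\mid X)=0$ and $gy\le\rho_\tau(y)$ for all $y$,

$$
\mathbb E(gR)=\mathbb E[g\{R-a^*(X)\}]\le\mathbb E\rho_\tau\{R-a^*(X)\}=m_X.
$$

For equality, write $\mathbb E\{\gamma(\xi)\mid X,Y\}=g^*(X,Y)$, with $g^*$ measurable and valued in $[\tau-1,\tau]$. The tower property gives $\mathbb E\{g^*(X,Y)\mid X\}=0$ and $\mathbb E\{g^*(X,Y)Y\}=m_X$. Both statements depend only on the law of $(X,Y)$, so they hold with $R$ in place of $Y$. □

### A.2 Normalization loss and causal sharpness

*Proof of Theorem 1.* Let $P_0$ be the law under which $H$ has density $(1-e)/p$ relative to its observed law, and $R$ given $H$ has law $F_H$. This density lies in $[\eta,\eta^{-1}]$, so the two laws of $H$ have the same null sets and integrable functions. Conditioning on $H$ gives, for nonnegative or $P_0$-integrable $f$,

$$
p\,\mathbb E_0f(H,R)=\mathbb E\Big\{A\,\frac{1-e(H)}{e(H)}\,f(H,R)\Big\}.\tag{5}
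$$

Thus $\mathbb E_0|R|<\infty$. We apply Lemma 1 under $P_0$, and compute $m_H$ and $m_Z$ under that law. By definition, $\mathcal R_\lambda(a)=\delta p\,\mathbb E_0\rho_\tau\{R-a(X)\}$.

**(a) Exact loss and attainment.** Since $1-\delta\tau=\lambda^{-1}$ and $1-\delta(\tau-1)=\lambda$, the weights between $\ell$ and $u$ are exactly

$$
w=1+\frac{1-e}{e}(1-\delta g)=\frac1e-\delta\,\frac{1-e}{e}\,g,\qquad g=g(H,R)\in[\tau-1,\tau].
$$

For bounded measurable $f$, (5) and $\mathbb E(A/e\mid H)=1$ give

$$
\mathbb E\{(Aw-1)f(X)\}=-\delta p\,\mathbb E_0\{gf(X)\},\qquad \mathbb E(ARw)=\mu-\delta p\,\mathbb E_0(gR).
$$

As $\delta p>0$, the weight $w$ is feasible exactly when $\mathbb E_0(g\mid X)=0$. Lemma 1 now yields

$$
V_X=\mu-\delta p\,m_X=\mu-\min_{X\text{-thresholds }a}\mathcal R_\lambda(a),\tag{6}
$$

together with an optimal weight and an integrable optimal threshold. Taking the difference of the two cases gives (3).

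**(b) Losslessness.** Every $Z$-threshold is an $H$-threshold, and the minima in (3) are attained. Hence $L_\phi=0$ exactly when some $Z$-threshold is optimal among $H$-thresholds. By Lemma 1(i) with $X=H$ and $G_h=F_h$, this means that $a(Z)\in Q_\tau(H)$ a.s.

**(c) Unit radius.** At $\lambda=1$ we have $\ell=u=1/e$, and this weight satisfies both normalizations. So $V_H=V_Z=\mu$. As $\delta=0$, the first equality in (6) still holds.

**(d) Sharpness.** Under a compatible law, $1/q\in[\ell,u]$ is bounded and $\mathbb E(A/q\mid H)=1$. Exchangeability and $R=R(A)$ give $\mathbb E|R(1)|=\mathbb E(A|R|/q)<\infty$ and $\mathbb ER(1)=\mathbb E(AR/q)$. Thus $w(H,R)=\mathbb E(1/q\mid H,R,A=1)$ is feasible for $X=H$ with objective $\mathbb ER(1)$. Therefore $\mathbb ER(1)\ge V_H$.

For attainment, note that $k=1-\delta\gamma$ is a probability density on $(0,1)$ with values in $\{\lambda,\lambda^{-1}\}$. Draw $(H,A)$ from its observed law. Given $(H,A)$, independently draw $R(0)\sim F_H^0$ and a rank $\xi$, which is uniform if $A=1$ and has density $k$ if $A=0$. Set

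$$
R(1)=F_H^{-1}(\xi),\qquad U=(\xi,R(0)),\qquad R=R(A).
$$

Given $H$, treated rewards have law $F_H$ and control rewards have law $F_H^0$, so the observed law is reproduced. Both potential rewards are functions of $(H,U)$, which gives exchangeability. By Bayes' rule, $0<q<1$ and the odds ratio in (1) equals $1/k(\xi)$. The law is therefore compatible.

Given $H$ alone, $\xi$ has density $e+(1-e)k=1-c\gamma$. Hence, by (6),

$$
\mathbb ER(1)=\mu-\mathbb E_H\Big[c(H)\int_0^1\gamma(v)F_H^{-1}(v)\,dv\Big]=\mu-\delta p\,m_H=V_H.\qquad\square
$$
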